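# Norm-Agnostic Optimization Is Free with Function Values but Not with Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods based on a linear minimization oracle (LMO) take a norm as input, even when their stepsize and smoothing radius are chosen automatically. We ask whether the norm can be left unknown too. If $f:\mathbb R^d\to\mathbb R$ is $L$-smooth in a given norm and has initial gap $\Delta$, steepest descent finds an $\varepsilon$-stationary point with $O(T)$ gradients or $O(dT)$ function values, where $T=L\Delta/\varepsilon^2$. We give a parameter-free zeroth-order method that is told nothing about the norm and uses $O(dT)+\widetilde O(d^{7/2}\sqrt T)$ values. Its single output satisfies the guarantee in all norms at once. The objective may be nonconvex, and conditioning enters only through logarithms in the lower-order term. A second version stores a seed and one number per layer, and matches all layerwise sign, spectral and Schatten geometries with arbitrary radii. We also prove that gradients admit no such result: without the norm, every randomized algorithm needs $\widetilde\Omega(d^{1/3}T)$ queries, even when $T$ exceeds every power of $d$.

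## 1 Introduction

Fine-tuning a language model from forward passes alone avoids the memory cost of backpropagation [2]. The underlying problem is
$$\min_{x\in\mathbb R^d}f(x),$$
with access only to values of $f$. This is zeroth-order (ZO) optimization.

Optimizers such as `Sign-SGD` and `Muon` gain much of their efficiency from geometry. They move along
$$\operatorname{lmo}(g)\in\arg\min_{\|v\|\le1}\langle g,v\rangle$$
for a norm suited to the model. Bystrov, Medyakov, Bylinkin and Beznosikov [1] combine such steps with ZO estimates and parameter-free (PF) tuning. Their method, `AdaNAGED`, is norm-agnostic in the sense that any norm can be supplied to it.

The norm is then the largest remaining hyperparameter. In practice it consists of a type and a radius for each layer. In general it is a convex body, whose description can be exponentially long in $d$. We ask *whether one method, given no norm, can match the method tuned to the best one*. We answer this question for both oracles, and the two answers differ.

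## 2 Related Work and Contribution

### 2.1 Related Work

**Zeroth-order methods.** Random-direction methods find a Euclidean $\varepsilon$-stationary point with $O(dL\Delta/\varepsilon^2)$ values [3, 4]. Malladi et al. [2] replace $d$ by an effective rank of the Hessian.

Adapting the sampling covariance is the central idea of evolution strategies [5–7], and `HiZOO` [8] applies it to fine-tuning. The covariance-learning analyses of [9, 10] concern quadratic or strongly convex objectives. Our update is a natural-evolution-strategy step in the sense of [7], and its layerwise form resembles the self-adaptation of [5]. The closest technique we know is that of Lee and Valiant [11], who minimize star-convex functions by differentiating a Gaussian average of a truncated transform of $f$ with respect to its width.

**Parameter-free optimization.** `POEM` [12] adapts the stepsize and smoothing radius on convex problems. `POEM-ES` [13] adds a sampling ellipsoid, which must be supplied. With gradients, [14, 15] compete with the best diagonal or matrix preconditioner on convex problems, and [16] studies online choice of a preconditioner for nonconvex ones. These comparators are linear maps, whereas the LMO of a general norm is nonlinear.

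**LMO-based methods.** The description of optimizers by norms is developed in [17–19], and ZO versions appear in [1, 20, 21]. All of them fix the norm in advance. The analysis in [1] also assumes a convex Lipschitz objective, and its bound on the gradient retains a term that does not vanish as the number of iterations grows.

**Lower bounds.** Carmon et al. [22] prove that $\Omega(T)$ gradients are needed in Euclidean space of high dimension. Zhou, Liu and Suzuki [23] obtain this for every $d\ge7$ by a recursive construction. Xia and Yuan [24] prove that $\Omega(dT)$ exact values are needed when $d\gtrsim T\log T$. Our construction uses the random chains and bounded input map of [22, 25], and a hierarchy of scales in the spirit of [23, 24]. The exponent $1/3$ comes from the same concentration threshold as in Nemirovski's parallel lower bound [26].

### 2.2 Contribution

- We give a PF zeroth-order method that *matches finite-difference steepest descent in all norms simultaneously*, up to an absolute constant and a lower-order term (Theorem 1, Corollary 1).
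- We give a *seed-based version with one stored number per layer*. It competes with all layerwise norms and radii. It also attains the best layerwise effective-rank rate, with only logarithmic dependence on $d$ (Corollaries 2 and 3).
- We prove that *derivatives cannot adapt in this way*: an unknown norm costs a factor $\widetilde\Omega(d^{1/3})$ in the leading term. The same construction shows that our ZO leading term is optimal up to logarithms, including for $T\gg d$ (Theorem 2).

| Oracle | Norm known | Norm unknown |
|---|---|---|
| Gradients | $O(T)$ | $\widetilde\Omega(d^{1/3}T)$ |
| Function values | $\widetilde\Theta(dT)$ for the worst norm | $O(dT)+\widetilde O(d^{7/2}\sqrt T)$ |

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for a general norm and $\|\cdot\|_*$ for its dual. For symmetric matrices, $\langle P,Q\rangle=\operatorname{tr}(PQ)$ and $|g|_\Sigma^2=g^\top\Sigma g$. The letters $c,C$ denote positive absolute constants. Function values and arithmetic are exact.

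**Assumption 1.** The gradient of $f$ is $L_0$-Lipschitz in the Euclidean norm.

The constant $L_0$ is unknown and will appear only inside logarithms. The assumption implies that $\nabla^2f$ exists almost everywhere.

**Assumption 2.** A lower bound $\widetilde f\le\inf f$ is known, and $\Delta=f(x^0)-\widetilde f>0$.

This input is also used in [1]. For nonnegative losses one takes $\widetilde f=0$.

**LMO.** We call a pair $(\|\cdot\|,L)$ a *geometry of $f$* if
$$f(x+u)\le f(x)+\langle\nabla f(x),u\rangle+\tfrac L2\|u\|^2\qquad\text{for all }x,u.\tag{1}$$
A suitably scaled LMO step then decreases $f$ by at least $\|\nabla f(x)\|_*^2/(2L)$. This gives the benchmark of $O(T)$ gradients, or $O(dT)$ values by finite differences.

**Zero-order optimization.** We call a matrix $\Sigma\succeq0$ *admissible* if
$$\langle\Sigma,\nabla^2f(x)\rangle\le1\ \text{ for a.e. }x,\qquad|\nabla f(x)|_\Sigma^2\le2\big(f(x)-\widetilde f\big)\ \text{ for all }x.\tag{2}$$
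Such a matrix plays the role of a well-tuned sampling covariance.

**Layers.** Suppose $x=(x_1,\dots,x_m)$, where layer $x_b$ is a matrix with $d_b$ entries. A vector counts as a matrix with one column. For a diagonal $m\times m$ matrix $\Sigma$, put $\overline\Sigma=\bigoplus_b\Sigma_{bb}I_{d_b}$.

We call a diagonal $\Sigma\succeq0$ *layer-admissible* if $\overline{\Sigma'}$ is admissible for every diagonal $\Sigma'$ with $0\preceq\Sigma'\preceq\Sigma$. We call a norm *layer-symmetric* if it is unchanged by permutations and sign changes of the rows or columns of any one layer.

## 4 Main Results

**Motivation.** A single-direction ZO estimate is a multiple of the sampled vector $e$, so its LMO is $\pm\operatorname{lmo}(e)$. The norm therefore serves to shape a random direction. The next lemma, a form of the theorems of John [27] and Kiefer–Wolfowitz [28], shows that one covariance serves all norms together.

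**Lemma 1.** *Fix $\lambda\ge1$. There is an admissible $\Sigma$ with $\Delta\operatorname{tr}\Sigma\le\lambda$ such that*
$$\|g\|_*^2\le dL\,|g|_\Sigma^2$$
*for every $g$ and every geometry of $f$ that satisfies*
$$L\|u\|^2\ge\Delta|u|^2/\lambda\qquad\text{for all }u.\tag{3}$$
*If only layer-symmetric norms are considered, the matrix can be taken to be $\overline\Sigma$ with $\Sigma$ layer-admissible.*

Every geometry satisfies (3) for some $\lambda$, and our bounds depend only on $\log\lambda$.

The difficulty is that $\Sigma$ depends on the Hessian at every point. The Hessian may be indefinite and discontinuous, so estimating it locally does not identify $\Sigma$. We compete with $\Sigma$ without estimating it.

**Our estimators.** The method maintains a positive definite $r\times r$ matrix $M$ and probes along $\overline M^{-1/2}w$. The random vector $w$ comes with a score matrix $W$. There are two modes.

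- *Full mode.* Here $r=d$, and bars on matrices are ignored. Take $w\sim\mathcal N(0,I_d)$, $W=\frac12(ww^\top-I)$ and $B=2(d+J)$.
- *Layer mode.* Here $r=m$ and $M$ is diagonal. Draw independent $\zeta_1,\dots,\zeta_m$ with density $\frac J2e^{-J|\zeta|}$, then independent $w_b\sim\mathcal N(0,e^{\zeta_b}I_{d_b})$. Take $W=J\operatorname{diag}(\operatorname{sign}\zeta_b)$ and $B=J\sqrt m$.

The number $J$ sets the logarithmic range of the probing radii. In both modes, let $\widehat W=W\,\mathbf 1\{\|W\|_F\le B\}$.

Observed decreases pass through a fixed transform. For a budget $n\ge1$, let $A=\sqrt n$ and define $\psi$ by $\psi(0)=0$ and
$$\psi'(y)=\begin{cases}(1+y)/2,&-1\le y\le1,\\1,&1\le y\le A,\\2-y/A,&A\le y\le2A,\\0,&\text{otherwise.}\end{cases}$$

**Algorithm and theoretical analysis.** We call the method `NAMES` (Norm-Agnostic MEtric Search). It uses two new function values per iteration.

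> **Algorithm 1** (`NAMES`)
>
> **Input:** $x^0$, $\widetilde f$, an integer budget $n\ge1$, a range $J$.
>
> Set $\theta=\Delta/n$, $\ \eta=(16J^2B^2\sqrt n)^{-1}$, $\ \mu=e^{-J/2}$, $\ N=\lceil256(n+rJ/\eta)\rceil$, $\ M_0=\mu I_r$.
>
> **For** $k=0,\dots,N-1$:
>
> 1. Draw $(w,W)$, $\tau\sim\operatorname{Exp}(1)$ and $s\sim\operatorname{Unif}[0,J]$ independently.
> 2. Query $z^k=x^k+\sqrt\tau\,\overline M_k^{-1/2}w$ and $\widetilde z^k=x^k+\sqrt{\tau e^{-s}}\,\overline M_k^{-1/2}w$.
> 3. Set $a_k=\eta J\,\psi\big((f(x^k)-f(\widetilde z^k))/\theta\big)$.
> 4. Set $M_{k+1}=M_k-a_kM_k^{1/2}\widehat WM_k^{1/2}+\mu I_r$.
> 5. Let $x^{k+1}$ be a point with the least value of $f$ among $x^k,z^k,\widetilde z^k$.
>
> **Return** $\widehat x=z^k$ for a uniformly random $k\in\{0,\dots,N-1\}$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\lambda\ge\max\{1,L_0/\Delta\}$ and $J\ge C\log(2d\lambda n)$. Fix any $\Sigma$ with $\Delta\operatorname{tr}\overline\Sigma\le\lambda$ that is admissible (full mode) or layer-admissible (layer mode). Then, with probability at least $3/4$,*
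$$|\nabla f(\widehat x)|^2_{\overline\Sigma}\le\frac{200\,\Delta}n.$$
*The number of function values is $O(n+d(d+J)^2J^3\sqrt n)$ in full mode and $O(n+m^2J^5\sqrt n)$ in layer mode.*

**Discussion.** The range need not be tuned. Take $J$ to be the largest integer with $rB^2J^3\le\sqrt n$. The method then uses $O(n)$ values and needs only $x^0$, $\widetilde f$ and the budget. The condition on $J$ holds as soon as $\sqrt n\ge Cd^3\log^5(2d\lambda n)$ in full mode, or $\sqrt n\ge Cm^2\log^5(2d\lambda n)$ in layer mode.

The proof uses two potentials. Because $\psi$ is convex near zero, large gradients at probes on the current level of $f$ decrease $\langle M_k,\Sigma\rangle$. This quantity stays nonnegative, so such gradients are rare. Probes well above the current level increase $\log\det M_k$, whose total growth is bounded. Probes well below it use up the gap $\Delta$. Hence a typical probe lies on the current level and has a small gradient.

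### 4.1 Results for different optimizers

Lemma 1 provides a single $\Sigma$ for all geometries, so Theorem 1 covers them without a union bound.

**Corollary 1 (all norms).** *Under the conditions on $f,\lambda,J$ in Theorem 1, run the full mode. With probability at least $3/4$,*
$$\|\nabla f(\widehat x)\|_*^2\le\frac{200\,dL\Delta}n\tag{4}$$
*simultaneously for all geometries $(\|\cdot\|,L)$ of $f$ satisfying (3). In particular, for $T=L\Delta/\varepsilon^2\ge1$, an $\varepsilon$-stationary point costs $O(dT)+\widetilde O(d^{7/2}\sqrt T)$ values.*

Here $\widetilde O$ hides powers of $\log(2d\lambda T)$. The norm need not have a short description or a tractable LMO. Each iteration takes polynomial time in $d$.

**Corollary 2 (layerwise LMO geometries).** *Under the same conditions, run the layer mode. With probability at least $3/4$, inequality (4) holds simultaneously for all layer-symmetric geometries satisfying (3). An $\varepsilon$-stationary point costs $O(dT)+\widetilde O(m^2\sqrt{dT})$ values.*

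This covers every norm $\max_b\|x_b\|_{(b)}/\rho_b$ in which the layer norms are entrywise, spectral, Schatten, row or column norms and the radii $\rho_b$ are arbitrary. These include the geometries of `Sign-SGD`, `Muon`, `Scion` and `Gluon`.

The method stores only the iterate, $O(m)$ numbers and the seed of $w$, as in [2]. Both probes lie on one ray, and the output index can be drawn in advance.

**Corollary 3 (effective rank).** *Let $s_1,\dots,s_m\ge0$ satisfy $\Delta\sum_bs_bd_b\le\lambda$. Suppose that for a.e. $x$ there is $H(x)\succeq0$ with $\nabla^2f(x)\preceq H(x)$ and $\sum_bs_b\operatorname{tr}H_{bb}(x)\le1$. Under the conditions on $f,\lambda,J$ in Theorem 1, the layer mode uses $O(n+m^2J^5\sqrt n)$ values and, with probability at least $3/4$,*
$$\sum_bs_b|\nabla_bf(\widehat x)|^2\le200\Delta/n.$$

The weights $s_b$ are not known to the method. The dimension enters only through $J$, so the guarantee is meaningful for budgets smaller than the cost of one finite-difference gradient.

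### 4.2 Lower bounds

A *local oracle* returns the germ of $f$ at the query point. This includes the value, the gradient and all higher derivatives that exist.

An *instance* is a function $f$ and a norm such that, for all $x,y$,
$$f\ge0,\quad f(0)\le\Delta,\quad\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|,\quad d^{-1/2}|x|\le\|x\|\le d^{1/2}|x|.$$
An algorithm *fails* if its output has $\|\nabla f(\widehat x)\|_*>\varepsilon$. It may be randomized, may query anywhere, and knows $L,\Delta,\varepsilon$.

**Theorem 2.** *Let $T=L\Delta/\varepsilon^2$ and $\Lambda=4\log(2+dT)$, and suppose $\min\{d,T\}\ge C\Lambda^8$.*

*(a) Every algorithm that is not given the norm and makes at most $c\,d^{1/3}T/\Lambda^9$ local queries fails with probability at least $3/4$ on some instance.*

*(b) There is a fixed norm for which every algorithm that makes at most $c\,dT/\Lambda^9$ value queries fails with probability at least $3/4$ on some instance with that norm.*

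**Discussion.** Take $L=\Delta=1$, so that these instances have $\lambda\le d$, and let $T$ be a large power of $d$. Part (a) rules out every first-order bound of the form $\widetilde O(T)+\operatorname{poly}(d,\log\lambda)\sqrt T$. No warm-up of polynomial length removes the loss. By part (b) and Corollary 1, the ZO complexity in the same regime is $\widetilde\Theta(dT)$ whether or not the norm is known.

## 5 Conclusion

In smooth nonconvex ZO optimization, the norm can be removed from the inputs together with the stepsize and the smoothing radius. The factor $d$ already paid for using function values covers the choice of geometry. With derivatives, an unknown norm has a polynomial cost.

We have not shown that the lower-order term is optimal. The exact first-order exponent also remains open; our results place it between $1/3$ and $1$. The constants are not tuned for practice, and minibatch noise and finite precision are not treated.

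## Appendix A. Notation and Useful Equations

We use the following standard facts. Here $h$ is bounded and has a bounded Lipschitz gradient.

- **(Stein)** If $g\sim\mathcal N(0,I)$, then $\mathbb E[h(g)(gg^\top-I)]=\mathbb E\nabla^2h(g)$.
- **(Heat)** If $y_t\sim\mathcal N(x,P_0+tP_1)$ is nondegenerate, then $\frac d{dt}\mathbb Eh(y_t)=\frac12\mathbb E\langle\nabla^2h(y_t),P_1\rangle$.
- **(Lap)** If $\zeta$ has density $\frac J2e^{-J|\zeta|}$, and $\varphi$ is bounded and $C^1$ with $\mathbb E|\varphi'(\zeta)|<\infty$, then $\mathbb E[\varphi(\zeta)J\operatorname{sign}\zeta]=\mathbb E\varphi'(\zeta)$.
- **(BCL)** For $\nu\ge2$, $\|a+b\|_\nu^2+\|a-b\|_\nu^2\le2\|a\|_\nu^2+2(\nu-1)\|b\|_\nu^2$ [29].
- **(Bern)** Let $(X_i,X_i')$, $i\le D$, be i.i.d. centered jointly Gaussian pairs with unit variances. For $0<t\le1$, the average of $X_iX_i'$ deviates from its mean by more than $t$ with probability at most $2e^{-cDt^2}$. This is Bernstein's inequality.

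The function $\psi$ is nondecreasing and $1$-Lipschitz. Integrating $\psi'$ gives
$$|\psi|\le\tfrac32A,\quad\psi(y)+\psi(-y)\ge0,\quad\psi(y)\le y_+-\tfrac14\mathbf 1\{y\le-1\},\quad\psi(y)^2\le\tfrac1{16}+\tfrac32Ay_+.\tag{5}$$

## Appendix B. Proofs for Algorithm 1

### B.1 Proof of Lemma 1 and the corollaries

If no geometry satisfies (3), take $\Sigma=0$. Otherwise, let $\mathcal U$ be the closure of the union of the sets $\{u:L\|u\|^2\le1\}$ over all such geometries. It spans $\mathbb R^d$ and lies in the ball $|u|^2\le\lambda/\Delta$.

By (1), every $u\in\mathcal U$ satisfies
$$f(x+tu)\le f(x)+t\langle\nabla f(x),u\rangle+t^2/2\qquad\text{for all }x,t.$$
Letting $t\to0$ gives $u^\top\nabla^2f(x)u\le1$ wherever the Hessian exists. Minimizing over $t$ gives $\langle\nabla f(x),u\rangle^2\le2(f(x)-\widetilde f)$. So every matrix in the compact set $\operatorname{conv}\{uu^\top:u\in\mathcal U\}$ is admissible and has trace at most $\lambda/\Delta$.

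Let $\Sigma\succ0$ maximize $\log\det$ on this set. The derivative toward $uu^\top$ is nonpositive, so $u^\top\Sigma^{-1}u\le d$ for all $u\in\mathcal U$. By Cauchy–Schwarz, $\langle g,u\rangle^2\le d|g|_\Sigma^2$. Taking the supremum over $L\|u\|^2\le1$ proves the first claim.

For the second claim, form $\mathcal U$ from layer-symmetric geometries only. The maximizer is unique by strict concavity, so it is invariant under the symmetries. Sign changes force it to be diagonal, and permutations force it to be constant on each layer. By convexity and sign symmetry, multiplying layers by numbers in $[0,1]$ does not increase any of these norms. This operation therefore maps $\mathcal U$ into itself, which gives layer-admissibility. ∎

Corollaries 1 and 2 follow from Theorem 1 with this matrix. The query counts use $n=\lceil200dT\rceil$ and $J=\lceil C\log(2d\lambda n)\rceil$.

For Corollary 3, take $\Sigma=\operatorname{diag}(s_b)$ and any $P$ with $0\preceq P\preceq\overline\Sigma$. Almost everywhere,
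$$\langle P,\nabla^2f\rangle\le\langle P,H\rangle\le1,\qquad P^{1/2}\nabla^2f\,P^{1/2}\preceq P^{1/2}HP^{1/2}\preceq I.$$
The second bound gives $\widetilde f\le f(x-P\nabla f(x))\le f(x)-\frac12|\nabla f(x)|_P^2$. Thus $\Sigma$ is layer-admissible and Theorem 1 applies.

### B.2 Properties of the estimators

In full mode put $\widetilde\Sigma=\Sigma$ and $\omega=1$. In layer mode put
$$\widetilde\Sigma=\bigoplus_be^{\zeta_b}\Sigma_{bb}I_{d_b},\qquad\omega=\max\{1,\max_be^{\zeta_b}\}.$$
For $\Sigma$ as in Theorem 1, the matrix $\widetilde\Sigma/\omega$ is always admissible.

**Lemma 2.** *Let $J\ge2$, let $h$ be bounded with bounded Lipschitz gradient, and let $y_t=x+\sqrt t\,\overline M^{-1/2}w$. Then*
$$\mathbb E\big[h(y_t)\langle M^{1/2}WM^{1/2},\Sigma\rangle\big]=\tfrac t2\,\mathbb E\langle\nabla^2h(y_t),\widetilde\Sigma\rangle,\tag{6}$$
$$\mathbb E[h(y_t)\operatorname{tr}W]=t\,\tfrac d{dt}\mathbb Eh(y_t).\tag{7}$$
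*Moreover, $\mathbb E|w|^2\le2d$ and*
$$\sqrt r\,\mathbb E\|W-\widehat W\|_F\le e^{-J},\qquad\mathbb E[\omega\mathbf 1\{\omega>2\}]\le2d\,2^{-J},\qquad\mathbb P(\widetilde\Sigma\not\succeq\overline\Sigma/2)\le d\,2^{-J}.\tag{8}$$

*Proof.* In full mode, (6) is (Stein) applied to $w\mapsto h(y_t)$.

In layer mode, condition on $\zeta$. Layer $b$ of $y_t$ then has variance $te^{\zeta_b}/M_{bb}$ per coordinate. By (Lap) and (Heat),
$$\mathbb E[h(y_t)W_{bb}]=\mathbb E\,\partial_{\zeta_b}\mathbb E[h(y_t)\mid\zeta]=\frac t{2M_{bb}}\mathbb E\big[e^{\zeta_b}\operatorname{tr}\nabla^2_{bb}h(y_t)\big].$$
Multiplying by $M_{bb}\Sigma_{bb}$ and summing gives (6).

Admissibility was not used, so we may take $\Sigma=M^{-1}$ in (6). Then $t\widetilde\Sigma$ is the conditional covariance of $y_t$, and (Heat) gives (7).

In full mode, $4\|W\|_F^2=|w|^4-2|w|^2+d$. Hence $\|W\|_F>B$ implies both $|w|^2>4(d+J)$ and $\|W\|_F\le|w|^2/2$. Since $\mathbb E[|w|^2e^{|w|^2/4}]=2d\,2^{d/2}$,
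$$\sqrt d\,\mathbb E\|W-\widehat W\|_F\le d^{3/2}2^{d/2}e^{-d-J}\le e^{-J}.$$
In layer mode, $\widehat W=W$. The other bounds follow from
$$\mathbb Ee^{\zeta_b}=\tfrac{J^2}{J^2-1},\qquad\mathbb E[e^{\zeta_b}\mathbf 1\{e^{\zeta_b}>2\}]=\tfrac J{J-1}2^{-J},\qquad\mathbb P(e^{\zeta_b}<\tfrac12)=2^{-J-1}.\qquad∎$$

### B.3 Proof of Theorem 1

**Normalization.** Let $F=(f-\widetilde f)/\theta$ and replace $\Sigma$ by $\theta\Sigma$. Then $F\ge0$, $F(x^0)=n$, and $\nabla F$ is $\lambda n$-Lipschitz. The new $\Sigma$ is admissible, or layer-admissible, for $F$ with lower bound $0$, and $\operatorname{tr}\Sigma\le\lambda$. We must show that $|\nabla F(\widehat x)|^2_{\overline\Sigma}\le200$ with probability at least $3/4$.

Put $\delta=1/256$, so that $n+rJ/\eta\le\delta N$. If the constant in the hypothesis on $J$ is large enough, each of $d,\lambda,n,J,1/\eta,N$ is at most $e^{J/10}$. It follows that
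$$\begin{gathered}\mu\lambda\le\delta\eta,\qquad\tfrac32JAe^{-J}\le\min\{\delta,1/N\},\qquad3Ad\,2^{-J}\le\delta,\\\lambda nd\,e^{-J/2}\le\delta,\qquad3Nd\lambda n\le e^{J/2}.\end{gathered}\tag{9}$$
By (5), $\|a_k\widehat W\|_F\le\frac32\eta JAB\le\frac12$. Therefore $M_k\succeq\mu I$ for all $k$.

Let $\mathbb E_k$ and $\mathbb P_k$ be conditional on the history before iteration $k$. Define
$$p_k=\mathbb E_k[F(x^k)-F(x^{k+1})],\qquad Y(y)=F(x^k)-F(y),\qquad h=\psi\circ Y,$$
and let $y_t=x^k+\sqrt t\,\overline M_k^{-1/2}w$. The selection rule gives
$$\mathbb E_kY(z^k)_+\le p_k,\qquad\mathbb E_kY(\widetilde z^k)_+\le p_k,\qquad\sum_k\mathbb Ep_k\le n.\tag{10}$$

Almost everywhere,
$$\nabla^2h=\psi''(Y)\nabla F\nabla F^\top-\psi'(Y)\nabla^2F.\tag{11}$$
The breakpoints of $\psi'$ cause no difficulty, since $\nabla F=0$ a.e. on each level set of $F$. Both $\psi'(Y)$ and $\psi''(Y)$ vanish where $F>n+1$, and $|\nabla F|^2\le2\lambda nF$. So $h$ has a bounded Lipschitz gradient and Lemma 2 applies.

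Set
$$Z_k=J\,\mathbb E_k[h(\widetilde z^k)M_k^{1/2}WM_k^{1/2}].$$
The variable $\tau e^{-s}$ has density $q(t)/(Jt)$, where $q(t)=e^{-t}-e^{-te^J}\in[0,e^{-t}]$. Thus (6) and (7) give
$$\langle Z_k,\Sigma\rangle=\frac12\int_0^\infty q(t)\,\mathbb E_k\langle\nabla^2h(y_t),\widetilde\Sigma\rangle\,dt,\tag{12}$$
$$\langle Z_k,M_k^{-1}\rangle=\mathbb E_kh(z^k)-\mathbb E_kh(y_{\tau e^{-J}}).\tag{13}$$

**Step 1: gradients on the current level are small.** We have $\psi''=\frac12$ on $(-1,1)$ and $\psi''=-1/A$ on $(A,2A)$; elsewhere it vanishes.

Where $Y>A$, we have $F\le n=A^2$, so (2) gives $|\nabla F|^2_{\widetilde\Sigma}\le2\omega A^2$. Using (11), (2) and $0\le\psi'\le1$,
$$\langle\nabla^2h,\widetilde\Sigma\rangle\ge\tfrac12\mathbf 1\{|Y|<1\}|\nabla F|^2_{\widetilde\Sigma}-\omega\big(1+2A\mathbf 1\{Y>A\}\big).$$
The subtracted term is at most $2+4Y_++3A\omega\mathbf 1\{\omega>2\}$. Define
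$$G_k=\int_0^\infty q(t)\,\mathbb E_k\big[\mathbf 1\{|Y(y_t)|<1\}\,|\nabla F(y_t)|^2_{\widetilde\Sigma}\big]dt.$$
Since $z^k=y_\tau$ and $q(t)\le e^{-t}$, relations (12) and (8)–(10) yield
$$\langle Z_k,\Sigma\rangle\ge\tfrac14G_k-1-2p_k-\delta.$$

Replacing $W$ by $\widehat W$ changes the expected update of $\langle M_k,\Sigma\rangle$ by at most
$$\tfrac32\eta JA\;\mathbb E\|W-\widehat W\|_F\,\langle M_k,\Sigma\rangle\le\langle M_k,\Sigma\rangle/N.$$
The term $\mu I$ adds at most $\mu\lambda\le\delta\eta$. Therefore
$$X_k=\mathbb E\langle M_k,\Sigma\rangle+\frac\eta4\sum_{i<k}\mathbb EG_i$$
satisfies $X_0\le\delta\eta$ and
$$X_{k+1}\le(1+1/N)X_k+\eta(1+2\delta+2\,\mathbb Ep_k).$$
Hence $X_N\le e\eta N(1+5\delta)\le3\eta N$. Both parts of $X_N$ are nonnegative, so
$$\sum_{k<N}\mathbb EG_k\le12N,\qquad\mathbb E\langle M_N,\Sigma\rangle\le3\eta N.\tag{14}$$

**Step 2: few probes lie above the current level.** The matrix $I_r/(d\lambda n)$ meets the requirements of Step 1 in both modes. Applying (14) to it gives $\mathbb E\operatorname{tr}M_N\le3\eta Nd\lambda n\le e^{J/2}$. By Jensen's inequality,
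$$\mathbb E\log\det M_N-\log\det M_0\le rJ.\tag{15}$$

Smoothness gives $Y(x^k+v)+Y(x^k-v)\ge-\lambda n|v|^2$. Since $\psi$ is nondecreasing and $1$-Lipschitz, (5) implies
$$h(x^k+v)+h(x^k-v)\ge-\lambda n|v|^2.$$
The law of $w$ is symmetric, so $\mathbb E_kh(y_t)\ge-\lambda ndt/\mu$. By (9), $\mathbb E_kh(y_{\tau e^{-J}})\ge-\delta$. Now (13), (5) and (10) give
$$\langle Z_k,M_k^{-1}\rangle\le p_k-\tfrac14\mathbb P_k(Y(z^k)\le-1)+\delta.$$

Since $\log(1-u)\ge-u-u^2$ for $|u|\le\frac12$,
$$\log\det M_{k+1}-\log\det M_k\ge-a_k\operatorname{tr}\widehat W-a_k^2B^2.$$
By (8) and (9),
$$\mathbb E_k[a_k\operatorname{tr}\widehat W]\le\eta\langle Z_k,M_k^{-1}\rangle+\eta\delta.$$
By (5) and (10),
$$\mathbb E_k[a_k^2B^2]=\frac\eta{16A}\mathbb E_k\big[h(\widetilde z^k)^2\big]\le\eta(\delta+p_k).$$
The expected increment of $\log\det M_k$ is therefore at least
$$\eta\Big(\tfrac14\mathbb P_k(Y(z^k)\le-1)-2p_k-3\delta\Big).$$
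Summing and using (15),
$$\sum_{k<N}\mathbb P(Y(z^k)\le-1)\le4(2n+3\delta N+rJ/\eta)\le20\delta N.\tag{16}$$

**Step 3: conclusion.** For the random output index $k$, consider four events.

- $Y(z^k)\le-1$. By (16), this has probability at most $20\delta$.
- $Y(z^k)\ge1$. By (10), this has probability at most $n/N\le\delta$.
- $|Y(z^k)|<1$ and $|\nabla F(z^k)|^2_{\widetilde\Sigma}>100$. Since $\int_0^\infty(e^{-t}-q(t))\,dt=e^{-J}$, Markov's inequality and (14) bound the probability by $0.12+e^{-J}$.
- $\widetilde\Sigma\not\succeq\overline\Sigma/2$. By (8), this has probability at most $d2^{-J}$.

The total is at most $0.12+22\delta<1/4$. Outside these events, $|\nabla F(\widehat x)|^2_{\overline\Sigma}\le200$.

Finally, the method uses $2N+1$ values, where $N=\lceil256(n+16rB^2J^3\sqrt n)\rceil$. ∎

## Appendix C. Proofs for Theorem 2

We first build a sequence of stages that can be much longer than the dimension. We then hide $K$ random vectors in each stage. Their sum is a descent direction of norm $O(1)$ after scaling, but the oracle reveals them one at a time.

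Let $\ell$ be the largest even integer with $C_1\Lambda^82^{\ell/2}\le T$, where $C_1$ is a large constant. Then $\ell\ge2$ and $\ell+\log d\le\Lambda$. Put $D=\lfloor d/\ell\rfloor$.

Take $K=\lfloor c(d/\Lambda^2)^{1/3}\rfloor$ for part (a), and $K=1$ for part (b). With suitable constants in the theorem, both choices satisfy $K\ge1$ and
$$D\ge C_2K^3\Lambda,\tag{17}$$
where $C_2$ is as large as needed.

### C.1 A tree of stages

Let $\mathcal T_0$ be the empty tree. The tree $\mathcal T_j$ has a root of *level* $j$ and left subtree $\mathcal T_{j-1}$. Its right subtree is $\mathcal T_{j-1}$ if $j$ is even, and empty if $j$ is odd.

Number the nodes of $\mathcal T_\ell$ from left to right (in-order) as $1,\dots,Q$. Call the empty subtrees *slots* and number them $0,\dots,Q$ in the same order. Slot $i-1$ lies in the left subtree of node $i$, and slot $i$ lies in its right subtree.

Put $H_j=2^{\lfloor j/2\rfloor}$, and write $H(i)=H_j$ when node $i$ has level $j$. We use two facts about a subtree whose root has level $j$.

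- It has $H_j/H_{j'}$ nodes of each level $j'\le j$. So the weights $H(i)$ of its nodes sum to $jH_j$, and $H_\ell\le Q\le\ell H_\ell$.
- The next node after it, if there is one, has weight at most $2H_j$. For a left child, that node is the parent. For a right child, the parent has even level and is not itself a right child, so that node is the grandparent.

Given $\sigma,\phi\in[0,1]^Q$, run a random walk from the root that turns right at node $i$ with probability $\sigma_i$ and left otherwise. Let $\rho_i$ be the probability that it visits node $i$, and $\pi_s$ the probability that it ends in slot $s$. Define
$$V(\sigma,\phi)=\sum_{s=0}^Q\pi_s\kappa_s,\qquad\kappa_s=2\sum_{i>s}H(i)-H(s+1)\phi_{s+1}\ \ (s<Q),\qquad\kappa_Q=0.$$
Then $0\le V\le2\ell H_\ell$. Also $\pi_{i-1}\le\rho_i$, and the $\rho_i$ of any one level sum to at most $1$.

**Lemma 3.** *We have*
$$\partial_{\sigma_i}V=-\rho_i\gamma_i\ \text{ with }\ H(i)\le\gamma_i\le4\ell H(i),\qquad\partial_{\phi_i}V=-H(i)\pi_{i-1}.\tag{18}$$
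*The absolute second derivatives of $V$, summed over pairs of variables from levels $j$ and $j'$, total at most $C\ell\min\{H_j,H_{j'}\}$.*

*Proof.* The number $\gamma_i$ is the expected cost after a left turn at $i$ minus the expected cost after a right turn. The costs decrease, with $\kappa_{i-1}-\kappa_i\ge H(i)$. By the two facts above, costs under a node of level $j$ differ by at most $2jH_j+2H_j$. This proves (18).

The $\sigma_i$-derivative of the probability of an event about the walk equals $\rho_i$ times a difference of two conditional probabilities. The absolute values of such derivatives, summed over disjoint events and over the nodes $i$ of one level, therefore total at most $2$. There are three kinds of second derivative.

- $\partial_{\sigma_i}\partial_{\sigma_{i'}}V$ vanishes unless one node, say $i$, is a proper ancestor of the other. It then equals $-\gamma_{i'}\partial_{\sigma_i}\rho_{i'}$. These terms total at most $8\ell\min\{H_j,H_{j'}\}$.
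- $\partial_{\sigma_i}\partial_{\phi_{i'}}V=-H(i')\partial_{\sigma_i}\pi_{i'-1}$ vanishes unless slot $i'-1$ lies under $i$. In that case $H(i')\le2H(i)$. For each order of the two levels, these terms total at most $4\min\{H_j,H_{j'}\}$.
- Second derivatives in $\phi$ alone vanish. ∎

### C.2 The hidden norm

For each node $i$, draw independent vectors $v_{i,1},\dots,v_{i,K}\sim\mathcal N(0,\frac KDI_D)$. Put
$$u_i=\frac1{2K}\sum_kv_{i,k},\qquad\alpha=\frac1{1000K}.$$
Let $\mathcal E$ be the event that, for all $i,i',k$,
$$|v_{i,k}|\le2\sqrt K,\qquad\big|\langle v_{i',k},u_i\rangle-\tfrac12\mathbf 1\{i=i'\}\big|\le\alpha.$$
The coordinates of $u_i$ have variance $1/(4D)$. By (Bern), each condition fails with probability at most $2e^{-cD/K^3}$. There are at most $e^{C\Lambda}$ conditions, so (17) gives $\mathbb P(\mathcal E)\ge7/8$.

For each level $j$, define a set of *links* and a norm on $\mathbb R^D$:
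$$\mathcal A_j=\{\pm100K(v_{i,k}-v_{i,k+1}):\ i\text{ of level }j,\ k<K\},$$
$$\|\xi\|_{(j)}=\max\Big\{|\xi|,\ \max_{a\in\mathcal A_j}\langle a,\xi\rangle\Big\}.$$
On $\mathcal E$, every node $i$ of level $j$ satisfies
$$\|u_i\|_{(j)}\le1,\qquad|\langle v_{i,k}-v_{i,k'},\xi\rangle|\le\tfrac1{100}\|\xi\|_{(j)},\qquad|\langle v_{i,k},\xi\rangle|\le3\|\xi\|_{(j)}.\tag{19}$$
The first bound holds because $|u_i|^2\le\frac12(\frac12+\alpha)$ and $\langle a,u_i\rangle\le200K\alpha$. The second follows by summing links. The third follows because the $v_{i,k}$ have average $2u_i$.

Write $x=(x_1,\dots,x_\ell,x')$ with $x_j\in\mathbb R^D$, and set
$$\|x\|=\max\{\|x_1\|_{(1)},\dots,\|x_\ell\|_{(\ell)},|x'|\}.$$
On $\mathcal E$, links have length at most $400K^{3/2}\le\sqrt d$. Hence $d^{-1/2}|x|\le\|x\|\le d^{1/2}|x|$. For $K=1$ there are no links, and the norm is not random.

Next we penalize points outside the unit ball in a way that hides the undiscovered links. With $\nu=2\Lambda$, let
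$$\Omega_j(\xi)=\min_{t\ge0}\Big\{t^2+(|\xi|-1-t)_+^2+\big\|\big((\langle a,\xi\rangle-1-t)_+\big)_{a\in\mathcal A_j}\big\|_\nu^2\Big\}.$$

**Lemma 4.** *The function $\Omega_j$ is convex, vanishes on the unit ball of $\|\cdot\|_{(j)}$, and satisfies $\Omega_j(\xi)\ge\frac12(\|\xi\|_{(j)}-1)_+^2$. Its gradient is $C\Lambda$-Lipschitz from this norm to its dual. Deleting links with $\langle a,\xi\rangle<(1+|\xi|)/2$ does not change $\Omega_j$ near $\xi$.*

*Proof.* The minimized expression is jointly convex and is at least $t^2+(\|\xi\|_{(j)}-1-t)_+^2$. It vanishes at $t=0$ on the unit ball. This proves the first sentence.

For fixed $t$, the middle term is a squared Euclidean distance to a ball. For the last term, use the coordinatewise bound $(z\pm y)_+\le|z_+\pm y|$, then (BCL) and $|\mathcal A_j|^{1/\nu}\le e$. The symmetric second difference of the expression in a direction $y$ is thus at most $C\Lambda\|y\|_{(j)}^2$. Using the minimizer $t$ for $\xi$ at all three points gives
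$$\Omega_j(\xi+y)+\Omega_j(\xi-y)-2\Omega_j(\xi)\le C\Lambda\|y\|_{(j)}^2.$$
For a convex function, this implies the stated Lipschitz bound on the gradient.

Finally, whichever links are present, the expression decreases in $t$ while $t<(|\xi|-1)/2$. So we may restrict the minimum to $t\ge(|\xi|-1)_+/2$. There $1+t\ge(1+|\xi|)/2$, and the deleted links contribute zero. The strict inequality persists near $\xi$. ∎

### C.3 The hard function

Fix three nondecreasing functions.

- $S$ equals $0$ below $1/8$, equals $\sin^2(4\pi(t-1/8))$ on $[1/8,1/4]$, and equals $1$ above $1/4$. Thus $S'=8\pi\sqrt{S(1-S)}$.
- $\Phi:\mathbb R\to[0,1]$ is smooth, with $\Phi'=1/20$ on $[-6,6]$ and $\Phi'=0$ outside $[-7,7]$.
- $\chi$ is smooth, with $\chi=1$ on $[0,2]$ and $\chi(t)=t$ for $t\ge3$.

Let $R(\xi)=\xi/\chi(|\xi|)$, so $|R|\le3$. Put $\xi_j=x_j/\sqrt{H_j}$. For a node $i$ of level $j$, set
$$\sigma_i=S(\langle v_{i,K},R(\xi_j)\rangle),\qquad\phi_i=\Phi(\langle v_{i,1},R(\xi_j)\rangle).$$
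With $C_3$ a large constant, define
$$f(x)=V(\sigma,\phi)+C_3\ell\sum_{j=1}^\ell H_j\,\Omega_j(\xi_j).$$

**Lemma 5.** *On $\mathcal E$, we have $f\ge0$ and $f(0)\le2\ell H_\ell$, and $\nabla f$ is $C\Lambda^3$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$. If $\sigma_Q=0$ at $x$, then $\|\nabla f(x)\|_*\ge c/\ell^2$.*

*Proof.* The bounds on the values are immediate.

*Smoothness.* Let $b(\xi)=1/\chi(|\xi|)\le1$. Its first two Euclidean derivatives are at most $Cb$. Both $S$ and $\Phi$ are locally constant when their argument $b(\xi)\langle v,\xi\rangle$ lies outside $[-7,7]$. So the product rule and (19) bound the first two $\xi_j$-derivatives of $\sigma_i$ and $\phi_i$ by $C$ in the norm $\|\cdot\|_{(j)}$.

With respect to $x_j$, these bounds become $C/\sqrt{H_j}$ and $C/H_j$. By Lemma 3, the Hessian of $V$ in $x$ is a.e. bounded, as a bilinear form in $\|\cdot\|$, by
$$\sum_j\frac{C\ell H_j}{H_j}+\sum_{j,j'}\frac{C\ell\min\{H_j,H_{j'}\}}{\sqrt{H_jH_{j'}}}\le C\ell^3.$$
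By Lemma 4, the penalties add at most $C\ell^2\Lambda$.

*Gradient bound.* Let $\mathcal D_j[y]$ be the derivative of $f$ with respect to $\xi_j$ in direction $y$, divided by $H_j$. Since $H_j\ge1$,
$$\|\nabla f(x)\|_*\ge|\mathcal D_j[y]|/\|y\|_{(j)}.$$

First suppose $\|\xi_j\|_{(j)}\ge2$ for some $j$. Convexity gives
$$\langle\nabla\Omega_j(\xi_j),\xi_j\rangle\ge\Omega_j(\xi_j)\ge\|\xi_j\|_{(j)}/4.$$
Together with (18), this gives $\mathcal D_j[\xi_j]\ge(C_3/4-C)\ell\|\xi_j\|_{(j)}\ge\|\xi_j\|_{(j)}$, which suffices.

Now suppose $\|\xi_j\|_{(j)}<2$ for all $j$. Then $R$ is locally the identity, and all arguments of $\Phi$ lie in $[-6,6]$.

Consider a node $i$ of level $j$ with $\sigma_i<1$, and let $y=u_i-\xi_j$, so $\|y\|_{(j)}\le3$. We have $\langle v_{i,K},\xi_j\rangle<0.25$, and (19) gives $\langle v_{i,1},\xi_j\rangle<0.27$. Hence both $\langle v_{i,K},y\rangle$ and $\langle v_{i,1},y\rangle$ exceed $1/5$.

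The derivative of $\Omega_j$ along $y$ is nonpositive, because $\Omega_j$ is convex and minimized at $u_i$. The other nodes of level $j$ have total visiting probability at most $1-\rho_i$. Thus (18) gives
$$-\mathcal D_j[y]\ge c\Big(\rho_i\sqrt{\sigma_i(1-\sigma_i)}+\pi_{i-1}\Big)-C\ell(1-\rho_i).\tag{20}$$

Let $\beta=c_1/\ell^4$, with $c_1$ small. Starting at the root, turn left when $\sigma_i<\beta$, turn right when $\sigma_i>1-\beta$, and stop otherwise.

- If this path stops at a node $i$, then $\rho_i\ge1-\ell\beta$. The right side of (20) is at least $c\sqrt\beta/4-C\ell^2\beta\ge c'/\ell^2$.
- Otherwise it ends in a slot $s$ with $\pi_s\ge1-\ell\beta$. Since $\sigma_Q=0$, we have $s<Q$. The path turned left at $i=s+1$, so $\sigma_i<1$ and $\rho_i\ge\pi_s$. The right side of (20) is at least $c/2-C\ell^2\beta\ge c'$. ∎

For these parameters, smoothness times gap divided by the squared gradient bound is at most $C\Lambda^8H_\ell$. This is less than $T$ when $C_1$ is large. Rescaling the argument and value of $f$ therefore gives an instance with parameters $L,\Delta$ in which $\sigma_Q=0$ implies $\|\nabla f\|_*>\varepsilon$. Maximality of $\ell$ gives
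$$Q\ge H_\ell\ge cT/\Lambda^8.\tag{21}$$

### C.4 Counting queries

List the random vectors in lexicographic order as $v_1,\dots,v_{KQ}$. Suppose $v_t$ belongs to node $i$. Define $f_t$ from $f$ by setting $\sigma_{i'}=0$ for all $i'\ge i$ and deleting every link that involves a vector after $v_t$.

Reaching a slot $s\ge1$ requires a right turn at node $s$. The modified walk therefore ends in a slot $s<i$, and $f_t$ depends only on $v_1,\dots,v_t$.

Call a vector $v$ of level $j$ *quiet* at $x$ if $|\langle v,\xi_j\rangle|\le\alpha|\xi_j|$. Then
$$v_t,v_{t+1},\dots,v_{KQ}\text{ all quiet at }x\quad\Longrightarrow\quad f=f_t\text{ near }x.\tag{22}$$
Indeed, a quiet vector has $|\langle v,R(\xi_j)\rangle|\le3\alpha<1/8$, so the relevant $\sigma_{i'}$ vanish near $x$. Each deleted link joins two quiet vectors, so $\langle a,\xi_j\rangle\le|\xi_j|/5$ and Lemma 4 applies.

A vector independent of $x$ fails to be quiet at $x$ with probability at most $2e^{-\alpha^2D/(2K)}=2e^{-cD/K^3}$.

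**Proof of (a).** Consider an algorithm with fewer than $KQ$ queries. Pad its run so that the output is query number $KQ$, and simulate it by answering query $t$ from $f_t$.

In the simulation, query $t$ depends only on the seed and $v_1,\dots,v_{t-1}$. By (17) and a union bound, with probability at least $7/8$ the vectors $v_t,\dots,v_{KQ}$ are quiet at query $t$ for every $t$. By (22), the simulation then coincides with the true run, and $\sigma_Q=0$ at the output.

Intersecting with $\mathcal E$, we have a valid instance and a failed run with probability at least $3/4$. By averaging, some fixed valid instance makes the algorithm fail with probability at least $3/4$. Finally, (21) gives $KQ-1\ge c\,d^{1/3}T/\Lambda^9$. ∎

**Proof of (b).** Now $K=1$. Put $P=\lfloor D/3600\rfloor$ and consider an algorithm with fewer than $PQ$ value queries. Treat its output as query number $PQ$. Divide the queries into $Q$ phases of length $P$, and answer phase $t$ from $f_t$.

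Condition on the seed and $v_1,\dots,v_{t-1}$, and let $j$ be the level of node $t$. An answer in phase $t$ depends on $v_t$ only through $\langle v_t,\xi_j\rangle$. So the phase makes $P$ adaptive linear measurements of a Gaussian vector.

Orthonormalize the measurement directions in order, adding a new direction whenever one is redundant. The resulting coordinates of $v_t$ are independent $\mathcal N(0,1/D)$ variables. The projection of $v_t$ on their span thus has length at most $1/30$, except with probability $2e^{-cD}$. In that case $|\langle v_t,R(\xi_j)\rangle|\le1/10$, and $\sigma_t=0$ throughout the phase.

Later vectors are independent of the queries in phase $t$. By (17) and a union bound, with probability at least $7/8$ the projection bound holds and all later vectors are quiet, in every phase. Then $f=f_t$ at every query of phase $t$, and $\sigma_Q=0$ at the output.

We conclude as in (a), using $PQ-1\ge c\,dT/\Lambda^9$. ∎
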